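# Plug & Play with Guaranteed Descent: a Worst-Case Factor-Two Limit over ISTA, Broken by Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With any MMSE denoiser, suitably initialized Plug & Play linearized ADMM never ends above its initial objective value, although it never evaluates the objective. We determine how fast an algorithm with this guarantee can be. Speed is measured by the worst-case normalized objective error on log-concave priors after $K$ denoiser calls, which is $1/(4K)$ for ISTA. For a smooth convex data term, a strict step condition and a non-injective degradation operator, the best deterministic error is $(1+o(1))/(8K)$. If descent is required only for $L$-Lipschitz MMSE denoisers with $L>1$, this value is multiplied by $1-1/L$, so Nesterov's rate remains impossible. If a randomized algorithm may violate descent with probability $\delta\le 1/4$, the best error has order $\min\{K,\ln(1/\delta)\}/K^2$.

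## 1. Introduction

An image $x\in\mathbb R^n$ is commonly estimated from noisy measurements of $Hx$ by minimizing
$$E(x)=h(Hx)+\lambda f(x),$$
where $h$ measures the fit to the data and $f$ is a regularizer. Plug & Play (PnP) methods [2] call a denoiser wherever a splitting algorithm would call the proximal operator of $f$. The minimum mean squared error (MMSE) denoiser of any prior is such an operator [3]. The corresponding $f$ is in general nonconvex, and the denoiser does not report its values.

Laroche, Almansa, Coupeté and Tassano [1] introduced PnP linearized ADMM (PnP-LADMM) and proved its convergence for every MMSE denoiser by a descent argument. In their experiments it needs about half as many iterations as PnP-ISTA. Descent arguments with MMSE denoisers also cover PnP-ISTA [4, 5] and PnP-ADMM [6], and they have been adapted to decreasing noise levels [7]. We ask how much faster a method can be while keeping a descent guarantee for every prior.

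Existing accelerated methods use more structure. The method of Li and Lin [8] descends on nonconvex problems and has rate $O(1/K^2)$ on convex ones, but it compares objective values. PnP quasi-Newton methods [9] also evaluate a potential. Other results assume a linear denoiser [10] or a smooth score [11]. On the negative side, cycles rule out acceleration for particular schemes such as the heavy ball [12]. To our knowledge, the cost of guaranteeing descent without objective values has not been determined.

Section 2 gives matching lower and upper bounds for this cost, for smooth convex data terms and non-injective $H$. In the worst case over log-concave priors, a deterministic algorithm that descends for every MMSE denoiser gains asymptotically at most a factor two over ISTA, and this factor is attained. The lower bound allows arbitrary memory, adaptivity and exact linear solves. In high dimension it also allows calls at other noise levels. Randomization removes the obstruction: a random check along one segment restores the $O(1/K^2)$ rate at any fixed failure probability.

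Our hard instances build on the classical fooling argument for integrating monotone functions [13, 14]. That argument changes a function between sample points. An MMSE denoiser is analytic and admits no local change, so the main difficulty is to fool an algorithm that receives exact answers from true MMSE denoisers.

## 2. Model

We first define the guarantee and the measure of speed. We then state the optimal rates and give an algorithm that attains them.

### 2.1. Safe Plug & Play algorithms

Let $\sigma_d$ be the noise level of the denoiser and set $L_x=\lambda/\sigma_d^2$, as in [1]. We normalize the objective as
$$F=E/L_x=g+\varphi,\qquad g=h(H\,\cdot)/L_x,\qquad \varphi=\sigma_d^2f .$$
For a prior $P$, the MMSE denoiser $\mathcal D=\operatorname{prox}_\varphi$ and its regularizer are given by [3, 7]
$$\psi(v)=\sigma_d^2\ln\int e^{(\langle v,a\rangle-\|a\|^2/2)/\sigma_d^2}P(da),\qquad \mathcal D=\nabla\psi,\qquad \varphi=\psi^*-\tfrac12\|\cdot\|^2. \tag{1}$$
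Multiplying $P$ by a constant only shifts $\varphi$, so we allow any nonzero finite positive measure as a prior.

The Jacobian of $\mathcal D$ is the posterior covariance divided by $\sigma_d^2$. By the Brascamp–Lieb inequality [15], a density $e^{-V}$ with $V$ strongly convex of modulus $k$ has covariance at most $\mathrm{Id}/k$. Hence, if $P$ has a log-concave density on its affine hull, $\mathcal D$ is firmly nonexpansive and $\varphi$ is convex.

An *algorithm* knows $h,H,\lambda,\sigma_d$ and receives a point $v_0$ together with $x_0=\mathcal D(v_0)$. It makes at most $K$ adaptive calls to $\mathcal D$, receives exact answers, and returns any point $\hat x$. Between calls it may perform arbitrary measurable computations.

**Definition.** Let $1<L\le\infty$ and $\delta\ge0$.

- An algorithm is *$(L,\delta)$-safe* if $\Pr[F(\hat x)>F(x_0)]\le\delta$ for every $v_0$ and every prior whose denoiser is $L$-Lipschitz. The case $L=\infty$ includes all priors.
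- It has *rate* $\epsilon$ if, for every log-concave prior, every $v_0$ and every minimizer $x^*$ of $F$, with probability at least $1/2$,
$$F(\hat x)-F(x^*)\le\epsilon\,\|x_0-x^*\|^2. \tag{2}$$

Safety constrains only the output. A finite-time requirement is needed here, because asymptotic convergence can be obtained by running any method for $K$ steps and then switching to ISTA.

PnP-LADMM is $(\infty,0)$-safe under the conditions $\beta\ge L_h$ and $L_x\ge\beta\|H\|^2$ of [1], when started from $z_0=Hx_0$ and $w_0=\nabla h(z_0)$. Indeed, the appendix of [1] shows that its augmented Lagrangian is nonincreasing and bounds $E(x_k)$ from above, and the initial value is $E(x_0)$.[^1]

[^1]: That appendix enters the dual increase $\|\Delta w\|^2/\beta$ with the wrong sign. The conclusion stands, because the $z$-step gains at least $\|\Delta w\|^2/(2L_h)+\beta\|\Delta z\|^2/2\ge\|\Delta w\|^2/\beta$.

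### 2.2. Optimal rates

**Assumption 1.**

- $h$ is convex with $L_h$-Lipschitz gradient, and $\tau:=L_h\|H\|^2/L_x<1$.
- $\ker H\ne\{0\}$.

The upper bounds use only the first item, which is the strict form of the condition $\tau\le1$ implied by [1]. The lower bounds use only the second item, which holds in super-resolution, inpainting and compressed sensing. It cannot be dropped, since ISTA converges linearly on log-concave priors when $g$ is strongly convex.

Throughout, $L\in(1,\infty]$ is fixed and $c=1-1/L$.

**Theorem 1.** *Under Assumption 1, every deterministic $(L,0)$-safe algorithm with $K\ge1$ calls and rate $\epsilon$ satisfies*
$$\epsilon\ \ge\ \frac{c}{8(K+1)}. \tag{3}$$
*If $L=\infty$ and $n\ge K+2$, then (3) holds even when each call may use the MMSE denoiser of the prior at any positive noise level, with $F$ still defined at level $\sigma_d$.*

*Conversely, as $K\to\infty$, there are deterministic $(L,0)$-safe algorithms with $K$ calls at level $\sigma_d$ and rate $(1+o(1))\,c/(8K)$.*

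**Theorem 2.** *Under Assumption 1, let $0<\delta\le1/4$ and $\ell_\delta=\min\{K,\ln(1/\delta)\}$. Every randomized $(L,\delta)$-safe algorithm with $K\ge1$ calls at level $\sigma_d$ and rate $\epsilon$ satisfies*
$$\epsilon\ \ge\ \frac{c\,\ell_\delta}{6144\,K^2}.$$
*Conversely, for $K\ge K_0(\tau)$, there is such an algorithm with rate $13(18+c\,\ell_\delta)/K^2$, and for it (2) holds on every run.*

The proofs are in Appendices A and B.

### 2.3. PnP-FISTA with a descent check

Both upper bounds come from Algorithm 1. It computes one long proximal step with FISTA [16], as if the problem were convex, and then checks the result. This outline follows [8, 17], where the check uses objective values. Our check uses the denoiser alone.

Write $T=\mathrm{Id}-\nabla g$. For $x=\mathcal D(v)$, $x'=\mathcal D(v')$ and $\Delta=v'-v$, define
$$r(t)=\langle v+t\Delta-\mathcal D(v+t\Delta),\,\Delta\rangle .$$
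By (1), $\varphi(x)=\frac12\|v\|^2-\psi(v)-\frac12\|v-x\|^2$. Therefore
$$F(x')-F(x)=U_0+\int_0^1r(t)\,dt,\qquad U_0=g(x')-g(x)-\tfrac12\|v'-x'\|^2+\tfrac12\|v-x\|^2. \tag{4}$$

> **Algorithm 1.** Parameters: integers $J,N\ge1$, $\mu>0$ and $0<\Lambda\le N/2$.
>
> 1. Set $v=T(x_0)$ and $x=\mathcal D(v)$.
> 2. Starting from $x$, run $J$ FISTA iterations with step $1$, smooth term $g+\frac\mu2\|\cdot-x\|^2$ and proximal map $\mathcal D$. Call the result $\bar x$.
> 3. Set $v'=T(\bar x)$ and $x'=\mathcal D(v')$.
> 4. Compute $\bar r_j=\max\{r(\frac{j-1}N),r(\frac jN)\}$ for $1\le j\le N$, and
> $$U=U_0+\frac1N\sum_j\bar r_j+\frac{c\Lambda}{N^2}\|\Delta\|^2 .$$
> 5. If $\Lambda<N/2$, draw independent uniform points $t_j\in[\frac{j-1}N,\frac jN]$, and return $x$ if $r(t_j)>\bar r_j$ for some $j$.
> 6. Return $x'$ if $U\le\frac12\|v-T(x)\|^2$. Otherwise return $x$.

The algorithm makes $J+N+1$ calls, and $N$ more if step 5 is used. Like PnP-LADMM, it accesses $H$ only through products with $H$ and $H^T$. With $c=1$ it requires no Lipschitz bound on the denoiser.

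It can also be repeated, with one ISTA step between rounds and with failure probabilities that sum to $\delta$. Suppose $F$ is bounded below. By Lemma 5 below, with probability at least $1-\delta$, the subgradients $v-T(x)\in\partial F(x)$ at these intermediate steps are square summable. This recovers asymptotic stationarity for every prior.

## 3. Examples

### 3.1. Hard priors

The log-concave instance is close to a wide Laplace law on a line in $\ker H$. After rescaling, $\varphi(x)\approx\gamma|x|$ and $x_0\approx1$.

Suppose that the queries leave an interval of length $d$ unexplored. Another prior, with an $L$-Lipschitz denoiser, gives the same answers but has an additional rise of about $cd^2/2$ across that interval. Moving a distance $t$ thus gains $\gamma t$, while $K$ queries may leave a hidden rise of $ct^2/(2(K+1))$. A safe deterministic algorithm must keep $t\lesssim2\gamma(K+1)/c$, even if it has guessed the minimizer.

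### 3.2. Compared methods

PnP-ISTA has rate $1/(4K)$ [18]. On the instance above, both PnP-ISTA and PnP-LADMM reduce to $x_{k+1}=\mathcal D(x_k)$, which in the limit is soft thresholding by $\gamma$. For $\gamma=1/(2K)$, their error tends to $1/(4K)$.

| Method | Safe for every MMSE denoiser | Best valid rate |
|---|---|---|
| PnP-ISTA | yes | $1/(4K)$ |
| PnP-LADMM | yes | at least $1/(4K)$ |
| Optimal deterministic method | yes | $(1+o(1))/(8K)$ |
| Optimal randomized method | with probability $1-\delta$ | $\Theta(\ell_\delta/K^2)$ |
| PnP-FISTA | no for $K\ge16$, by (3) | at most $2/(K+1)^2$ |

*Table 1. Worst-case rates on log-concave priors under Assumption 1.*

### 3.3. Schemes with fixed coefficients

For linear schemes with constant coefficients, a limit of two already follows from convergence. Suppose that the denoiser inputs $v_k$ and outputs $x_k$, projected on $\ker H$, satisfy
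$$\sum_{j=0}^m a_jv_{k-j}=\sum_{j=1}^m b_j(x_{k-j}-v_{k-j}), \tag{5}$$
with real coefficients such that $a_0=1$, $\sum a_j=0$ and $\sum ja_j\neq0$. Define the effective step $s=-\sum b_j/\sum ja_j$. For a constant residual $x_k-v_k=u$, the sequence $v_k=ksu$ solves (5).

PnP-ISTA and PnP-LADMM have $s=1$. Constant momentum $\omega<1$ gives $s=1/(1-\omega)$.

**Proposition 1.** *If $\dim\ker H\ge2$ and $s>2$, there are a finitely supported prior and initial values of (5) for which $(x_k)$ is periodic and nonconstant.*

The proof, in Appendix C, adapts the roots-of-unity cycles of [12] to MMSE denoisers.

## 4. Conclusion

Under Assumption 1, descent for every MMSE denoiser limits deterministic PnP methods to an asymptotic worst-case gain of two over ISTA. Restricting the guarantee to $L$-Lipschitz denoisers raises the limit to $2L/(L-1)$. Random checks restore acceleration, at a cost proportional to $\ln(1/\delta)$ in the error.

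These are worst-case statements, proved with priors that are wide compared with $\sigma_d$. They do not predict the timings measured in [1]. We leave open whether access to other noise levels helps randomized algorithms.

## Appendix A. Lower bounds

Fix a unit vector $\mathbf e\in\ker H$ and identify $\mathbb R\mathbf e$ with $\mathbb R$. For a prior on this line, $\mathcal D(v)$ depends only on $\langle v,\mathbf e\rangle$. The objective is $\varphi$ plus a constant on the line and $+\infty$ elsewhere.

A dilation by $\sigma_d/\sigma$ turns a one-dimensional instance with noise level $\sigma$ into one with level $\sigma_d$. It multiplies objective differences and squared distances by the same factor. We may therefore work at a noise level $\sigma\to0$, provided that our estimates are uniform over algorithms.

Fix $\gamma,\alpha>0$ and an integer $G\ge2$, all independent of $\sigma$. Set
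$$\varphi_0(a)=\gamma|a|+\tfrac\alpha2a^2,\quad V(a)=\tfrac12a^2+\varphi_0(a),\quad v_0=V'(1),\quad \Gamma=\{\tfrac1G,\tfrac2G,\dots,1\},\quad \eta=\tfrac1{4G}.$$

A *pattern* $S$ is a family of disjoint open intervals, called *gaps*, with endpoints in $\Gamma$. There are finitely many patterns. Let $\theta_S$ be the continuous piecewise quadratic function with $\theta_S(1)=0$ whose derivative is $-c(a-b-\eta)$ on $(b+\eta,b'-\eta)$ for each gap $(b,b')$, and zero elsewhere. Then $\theta_S\ge0$ and $\theta_S+\frac c2a^2$ is convex. Hence $V+\theta_S$ is $(1/L+\alpha)$-strongly convex. To the left of all gaps, $\theta_S$ equals
$$\Theta_S=\frac c2\sum_{(b,b')\in S}\Big(b'-b-\frac1{2G}\Big)^2. \tag{6}$$

Reweighting a prior by $e^{-\theta_S/\sigma^2}$ changes the denoiser slightly even away from the gaps. We hide this change with a small perturbation. Let $m=2K+2$, and let $\chi$ be a smooth even probability density supported in $[-1,1]$. For $\xi=(\xi_{b,j})_{b\in\Gamma,\,|j|<m}$, define
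$$W_\xi(a)=1+\sigma\sum_{b,j}\xi_{b,j}\,\chi_j\Big(\frac{a-b}\sigma\Big),\qquad \chi_j(u)=\chi(u-j)\,e^{(1+\alpha)u^2/2},$$
$$P_{S,\xi}(da)=W_\xi(a)\,e^{-(\varphi_0(a)+\theta_S(a))/\sigma^2}\,da .$$

**Lemma 1.** *For small $\sigma$, uniformly in $S$ and in $\|\xi\|\le\sigma^{-1/2}$:*

1. *$P_{S,\xi}$ is a prior with an $L$-Lipschitz denoiser, and $P_{\emptyset,\xi}$ is log-concave.*
2. *As $\sigma\to0$, its regularizer $\varphi$ tends to $\varphi_0+\theta_S$ uniformly on compact sets, and $x_0\to1$.*
3. *For $S=\emptyset$, $\varphi$ has a minimizer $x^*\to0$, and $\varphi-\varphi(x^*)\ge\gamma/2$ outside $[-\frac12,\frac12]$.*

*Proof.* We have $W_\xi=1+O(\sigma^{1/2})$, $W_\xi'=O(\sigma^{-1/2})$ and $W_\xi''=O(\sigma^{-3/2})$. For small $\sigma$, it follows that $\frac12\le W_\xi\le2$ and $|\sigma^2(\ln W_\xi)''|\le\alpha/2$. Thus $\varphi_0-\sigma^2\ln W_\xi$ is convex, and $V+\theta_S-\sigma^2\ln W_\xi$ is $(1/L+\alpha/2)$-strongly convex. The Brascamp–Lieb inequality gives item 1.

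By Laplace's method, $\psi\to(V+\theta_S)^*$ pointwise. The factor $W_\xi$ changes $\psi$ by at most $\sigma^2\ln2$. When finite convex functions converge pointwise to a finite function with finite conjugate, their conjugates converge uniformly on compact sets [19, Theorems 7.17 and 11.34]. Their derivatives converge wherever the limit is differentiable. Since $(V+\theta_S)'(1)=v_0$, item 2 follows.

Item 3 follows from item 2, the convexity of $\varphi$, and $\varphi_0(\pm\frac12)>\gamma/2$. ∎

The next lemma is a variant of Turán's inequality for exponential sums [20]. Its constant is independent of the exponents, so queries may be arbitrarily large or arbitrarily close together.

**Lemma 2.** *Let $q$ be a linear combination of the functions $e^{\omega_iu}$ and $ue^{\omega_iu}$, for at most $m/2$ distinct exponents $\omega_i\le0$. Then, for $u\ge m$,*
$$|q(u)|\le Cu^m\max_{0\le j<m}\Big|\int q(t)\chi(t-j)\,dt\Big|,$$
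*where $C$ depends only on $m$.*

*Proof.* Let $\hat\chi(\omega)=\int\chi(t)e^{\omega t}dt$. Then $\hat\chi\ge1$ and $|\hat\chi^{(k)}|\le\hat\chi$, so each derivative of $1/\hat\chi$ is bounded on $\mathbb R$. Consequently, $\Phi(z)=z^u/\hat\chi(\ln z)$ satisfies $|\Phi^{(k)}(z)|\le Cu^kz^{u-k}\le Cu^m$ for $k<m$ and $0<z\le1$.

Let $\sum_{j<m}\pi_jz^j$ be the Hermite interpolant of $\Phi$ at the double nodes $e^{\omega_i}\in(0,1]$. Newton's formula and the mean value theorem for divided differences give $|\pi_j|\le Cu^m$.

The function $\omega\mapsto e^{\omega u}-\sum_j\pi_je^{\omega j}\hat\chi(\omega)$ vanishes with its derivative at each $\omega_i$. Since $\int e^{\omega t}\chi(t-j)dt=e^{\omega j}\hat\chi(\omega)$, we obtain $q(u)=\sum_j\pi_j\int q(t)\chi(t-j)dt$. ∎

Call the connected components of $\mathbb R\setminus\bigcup S$ *blocks*. Within distance $\eta$ of a block $I$, the function $\theta_S$ equals a constant $\theta_I$. A query $v$ *misses* $S$ if $v\in\partial V(a)$ for a point $a$ of some block. This block is unique. Note that $v_0$ misses every pattern.

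Take at most $K+1$ queries $v_i$ that miss $S$, and let $\mathcal V$ be the span of the functions $e^{av_i/\sigma^2}$ and $ae^{av_i/\sigma^2}$. Each $p\in\mathcal V$ splits uniquely as $\sum_Ip_I$, according to the blocks of the queries. Define
$$X_S(p;\xi)=\sum_I\int p_I\,e^{(\theta_I-\theta_S-V)/\sigma^2}W_\xi\,da=:A_S(p)+\langle B_S(p),\xi\rangle .$$
For the empty pattern, $X_\emptyset(p;\xi)=\int p\,e^{-V/\sigma^2}W_\xi\,da$. Under $P_{S,\xi}$, the answer to $v_i$ is
$$X_S(ae^{av_i/\sigma^2};\xi)\,/\,X_S(e^{av_i/\sigma^2};\xi). \tag{7}$$

**Lemma 3.** *Let $S\neq\emptyset$. For small $\sigma$, $B_\emptyset$ is injective on $\mathcal V$. Uniformly over the queries and over $p\in\mathcal V$,*
$$|A_S(p)-A_\emptyset(p)|+\|B_S(p)-B_\emptyset(p)\|\le o(1)\,\|B_\emptyset(p)\|. \tag{8}$$

*Proof.* For each block $I$ and each finite endpoint $b$ of $I$, put
$$q_{I,b}(u)=p_I(b+\sigma u)\,e^{-(V(b)+V'(b)\sigma u)/\sigma^2},\qquad Q=\max_{I,\,b,\,|j|<m}\Big|\int q_{I,b}(u)\chi(u-j)\,du\Big| .$$
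Near $b$, the function $V$ is quadratic with curvature $1+\alpha$. By the definition of $\chi_j$,
$$B_\emptyset(p_I)_{b,j}=\sigma^2\int q_{I,b}(u)\chi(u-j)\,du. \tag{9}$$

If $b$ is the right endpoint of $I$, the exponents $(v_i-V'(b))/\sigma$ of $q_{I,b}$ are nonpositive, so Lemma 2 applies. At a left endpoint it applies after reflection. Both $V$ and $V+\theta_S-\theta_I$ lie above $V(b)+V'(b)(a-b)+\frac\alpha2(a-b)^2$. Therefore
$$\int_{\operatorname{dist}(a,I)\ge\eta}|p_I|\Big(e^{-V/\sigma^2}+e^{(\theta_I-\theta_S-V)/\sigma^2}\Big)da\le C\sigma Q\int_{\eta/\sigma}^\infty u^me^{-\alpha u^2/2}du=o(\sigma^2)\,Q. \tag{10}$$
The two weights in (10) coincide within distance $\eta$ of $I$. Hence the left side of (8) is at most $o(\sigma^2)Q$.

Now choose $I,b,j$ attaining $Q$. For small $\sigma$, the support of $\chi_j((\cdot-b)/\sigma)$ is at distance more than $\eta$ from every other block. Equations (9) and (10) give $\|B_\emptyset(p)\|\ge(1-o(1))\sigma^2Q$, which proves (8).

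If $B_\emptyset(p)=0$, then $Q=0$. By Lemma 2, each $p_I$ vanishes on a half-line, so $p=0$. ∎

Write $\Pr_S$ for the law of a run on $P_{S,\xi}$, where $\xi$ is a standard Gaussian vector conditioned on $\|\xi\|\le\sigma^{-1/2}$.

**Lemma 4.** *As $\sigma\to0$, uniformly over queries and algorithms:*

1. *If at most $K+1$ queries miss $S$, there is $\xi$ with $\|\xi\|=o(1)$ such that $P_{S,\xi}$ and $P_{\emptyset,0}$ give exactly the same answers to them.*
2. *For every randomized algorithm with $K$ calls and every Borel set $O$,*
$$\Pr\nolimits_S[\hat x\in O]\ \ge\ \Pr\nolimits_\emptyset[\hat x\in O\text{ and all queries miss }S]-o(1).$$

*Proof.* We may assume $S\ne\emptyset$.

1\) By (8), $|A_\emptyset(p)-A_S(p)|\le o(1)\|B_S(p)\|$ on $\mathcal V$. The linear form $A_\emptyset-A_S$ therefore equals $\langle B_S(\cdot),\xi\rangle$ for some $\xi$ of norm $o(1)$. Then $X_S(\cdot\,;\xi)=X_\emptyset(\cdot\,;0)$ on $\mathcal V$, and the answers (7) agree.

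2\) Fix the internal randomness of the algorithm and count $v_0$ as its first query. Reveal both the numerator and the denominator in (7), and stop the run just before any query that does not miss $S$. By skipping repetitions and adding dummy queries, we may assume that there are exactly $K+1$ distinct queries, all missing $S$.

It suffices to show that the revealed values for $X=X_S$ and for $X=X_\emptyset$ are at total variation distance $o(1)$. We may drop the conditioning on $\xi$, since this changes each law by $o(1)$.

Orthonormalize the successive test functions for the inner product $\langle B_\emptyset(p),B_\emptyset(p')\rangle$. This gives $p_1,\dots,p_m$. Record $t_i=X(p_i;\xi)-A_\emptyset(p_i)$. The record $t$ determines the revealed values, and $p_i$ is a function of $t_1,\dots,t_{i-1}$.

Given these earlier values, $t_i$ has the same conditional law as if $p_1,\dots,p_i$ had been fixed in advance. By the chain rule, the density of the record at a point $t$ equals the Gaussian density at $t$ associated with the fixed family $p_1(t),\dots,p_m(t)$.

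For $X_\emptyset$, this Gaussian is standard. For $X_S$, by (8), it has mean $o(1)$ and covariance $\mathrm{Id}+o(1)$, uniformly in $t$ and in the algorithm. The density of the record thus converges pointwise to the standard Gaussian density along any sequence of algorithms. Scheffé's lemma gives convergence in total variation. ∎

**Proof of the lower bounds in Theorems 1 and 2.** There are three cases.

**a) Deterministic algorithms.** Fix $0<\gamma<c/(4(K+1))$. Choose $G>4(K+1)$ large enough and $\alpha$ small enough that
$$\min_{1/2\le t\le1}\Big[\frac{c}{2(K+1)}\Big(t-\frac{2(K+1)}G\Big)^2-\gamma t-\frac\alpha2\Big]>0. \tag{11}$$
Run a safe algorithm on $P_{\emptyset,0}$. Suppose that its output lies in $[-\frac12,\frac12]$, and write $|\hat x|=1-t$.

Let $b$ be the smallest point of $\Gamma$ with $b\ge|\hat x|$. For each call $v_i\in V'((b,1))$, remove from $(b,1)$ a closed grid cell that contains $(V')^{-1}(v_i)$. What remains is a pattern $S$ missed by all queries. It has at most $K+1$ gaps, of total length at least $t-(K+1)/G$.

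By (6) and the Cauchy–Schwarz inequality,
$$(\varphi_0+\theta_S)(\hat x)-(\varphi_0+\theta_S)(1)\ \ge\ \Theta_S-\gamma t-\alpha/2$$
is at least the minimum in (11). By Lemma 4, the algorithm has the same run on some $P_{S,\xi}$ with $\|\xi\|=o(1)$. By Lemma 1, for small $\sigma$, this prior has an $L$-Lipschitz denoiser and $F(\hat x)>F(x_0)$. This contradicts safety.

Hence $\hat x\notin[-\frac12,\frac12]$ for small $\sigma$. By Lemma 1, the error on $P_{\emptyset,0}$ is at least $\gamma/2$, while $|x_0-x^*|\to1$. Thus $\epsilon\ge\gamma/2$. Letting $\gamma$ increase to $c/(4(K+1))$ proves (3).

**b) Other noise levels.** Let $L=\infty$ and $n\ge K+2$. Run the algorithm on $P_0=P_{\emptyset,0}$ and suppose again that $\hat x\in[-\frac12,\frac12]$. Construct $P_1=P_{S,\xi}$ as in a), using only the calls at level $\sigma$. Since $0\le P_1\le2P_0$, we have $|P_1-P_0|\le P_0$.

Let $\sigma_1,\dots,\sigma_k$ be the other levels used, and put $\sigma_0=\sigma$. For $Y>0$, set $z_i=e^{-Y/(2\sigma_i^2)}$ and expand
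$$\prod_{i=1}^k(z-z_i)=\sum_jq_jz^j .$$
At $z=z_0$, one of the $2^k$ terms of the product dominates all others as $Y\to\infty$, because each ratio $z_i/z_0$ tends to $0$ or to $\infty$. So there is an index $j^*$ with $q_jz_0^j=o(q_{j^*}z_0^{j^*})$ for all $j\ne j^*$. Divide the coefficients by $q_{j^*}$, and define the nonnegative measures
$$\nu_{j^*}=P_1,\qquad \nu_j=|q_j|P_0+q_j(P_1-P_0)\quad(j\ne j^*).$$

Choose a unit vector $\mathbf e'$ orthogonal to $\mathbf e$ and to all queries. Let $P$ be the sum of the translates of $\nu_j/2$ by $\pm\sqrt{jY}\,\mathbf e'$. By symmetry, a query orthogonal to $\mathbf e'$ at level $\sigma_i$ receives the answer of the one-dimensional prior $\sum_jz_i^j\nu_j$.

- For $i\ge1$, this prior is a positive multiple of $P_0$, because $\sum_jq_jz_i^j=0$.
- For $i=0$ and large $Y$, it is a positive multiple of $P_1+\varrho P_0$, where $\varrho\ge0$ and $\varrho\to0$. Both components give the recorded answers, so the mixture does too.

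The run on $P$ is therefore the run on $P_0$. The potential $\psi$ of $P$ is convex and even in the direction $\mathbf e'$. Hence the restriction of its regularizer to $\mathbb R\mathbf e$ is, up to a constant, the regularizer of $P_1+\varrho P_0$. At fixed $\sigma$ the density $dP_0/dP_1$ is bounded, so this regularizer tends uniformly to that of $P_1$. For large $Y$ we get $F(\hat x)>F(x_0)$, and we conclude as in a).

**c) Randomized algorithms.** Set
$$M=\min\{K,\lfloor\log_4(1/\delta)\rfloor\}\ge\max\{1,\ell_\delta/3\},\qquad G=8K,\qquad \gamma=\alpha=\frac{cM}{1024K^2}.$$
Consider the patterns that consist of $M$ of the $4K$ open grid cells in $[\frac12,1]$. Each has $\Theta_S=2\gamma$, whereas $\varphi_0(1)=3\gamma/2$. By Lemma 1, for small $\sigma$, every output in $O=[-\frac12,\frac12]$ increases the objective of $P_{S,\xi}$.

Suppose that $\epsilon<\gamma/2$. By Lemma 1, $\Pr_\emptyset[\hat x\in O]\ge\frac12$ for small $\sigma$. Each call meets at most one cell. A uniformly random pattern, independent of the run, is therefore missed by all queries with probability at least
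$$\prod_{i=0}^{M-1}\frac{3K-i}{4K-i}\ge\Big(\frac23\Big)^M .$$
By averaging and Lemma 4, some pattern satisfies
$$\Pr\nolimits_S[\hat x\in O]\ \ge\ \tfrac12(2/3)^M-o(1)\ >\ 4^{-M}\ \ge\ \delta .$$
Safety then fails for some fixed $\xi$. Hence $\epsilon\ge\gamma/2\ge c\,\ell_\delta/(6144K^2)$. ∎

**Remark.** For deterministic calls at level $\sigma_d$, acceleration remains impossible if safety is weakened to $F(\hat x)-\inf F\le C(F(x_0)-\inf F)$ for a constant $C\ge1$. For small $\sigma$, the priors $P_{S,\xi}$ satisfy
$$\varphi(x)\ge x^2/2-\psi(x)\ge-\sigma^2\ln(2\sqrt{2\pi}\sigma)\ge0.$$
The weaker guarantee thus implies $\varphi(\hat x)\le C\varphi(x_0)$. Part a) applies with $\gamma t+\alpha/2$ replaced by $\gamma(t+C-1)+C\alpha/2$ in (11), and gives $\epsilon\ge c/(8(2C-1)(K+1))$.

## Appendix B. Analysis of Algorithm 1

**Lemma 5.** *For every prior and every $z$, the points $v=T(z)$ and $x=\mathcal D(v)$ satisfy $F(x)+\frac12\|v-T(x)\|^2\le F(z)$.*

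*Proof.* The function $k=\frac12\|\cdot\|^2-g$ is convex, its gradient $T$ is $1$-Lipschitz, and $F=\psi^*-k$. Since $v\in\partial\psi^*(x)$,
$$\psi^*(z)-\psi^*(x)\ge\langle v,z-x\rangle .$$
Convexity and smoothness of $k$ give
$$k(x)-k(z)\ge\langle v,x-z\rangle+\tfrac12\|T(x)-v\|^2 .$$
Adding the two inequalities proves the claim. ∎

**Lemma 6.** *Algorithm 1 is $(L,0)$-safe if $\Lambda=N/2$, and $(L,e^{-\Lambda})$-safe otherwise.*

*Proof.* By Lemma 5, returning $x$ never increases the objective. Returning $x'$ does not increase it either, provided that $F(x')-F(x)\le U$.

Put $\ell=\|\Delta\|$. Since $0\preceq\nabla\mathcal D\preceq L\,\mathrm{Id}$, we have $-(L-1)\ell^2\le r'\le\ell^2$. In the interior of the $j$-th cell,
$$r(t)-\bar r_j\le\ell^2\min\Big\{t-\frac{j-1}N,\ (L-1)\Big(\frac jN-t\Big)\Big\}.$$
The right side has supremum $c\ell^2/N$ and integral $c\ell^2/(2N^2)$. If $\Lambda=N/2$, summing over the cells in (4) gives $F(x')-F(x)\le U$.

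Otherwise, let $\pi_j$ be the fraction of cell $j$ on which $r>\bar r_j$. If $\sum\pi_j\le\Lambda$, then
$$\int_0^1r\le\frac1N\sum_j\bar r_j+\frac\Lambda N\cdot\frac{c\ell^2}N,$$
and again $F(x')-F(x)\le U$. If $\sum\pi_j>\Lambda$, the algorithm gets past step 5 with probability $\prod(1-\pi_j)\le e^{-\Lambda}$. ∎

**Lemma 7.** *Set $\kappa=(c\Lambda+18)/N^2$ and $\zeta=2/(J\sqrt\mu)$. Suppose that*
$$N\ge12,\qquad \tau+\mu\le1,\qquad \kappa(1+\zeta+\mu)^2\le(1-\zeta)\mu. \tag{12}$$
*Then, for every log-concave prior, Algorithm 1 always returns $x'$, and (2) holds with $\epsilon=\mu/(4(1-\zeta))$.*

*Proof.* **1) Accuracy of the check.** Put
$$d=\|x'-x\|,\qquad \ell=\|\Delta\|,\qquad s=\|v-T(x)\|,\qquad s'=\|v'-T(x')\|.$$
Since $\mathcal D$ and $T$ are nonexpansive, $d\le\ell\le d+s+s'$. The function $r$ is nondecreasing, so step 5 never returns. Firm nonexpansiveness gives $r(1)-r(0)=\ell^2-\langle x'-x,\Delta\rangle\le\ell^2-d^2$. Using $c\Lambda\le N/2$ and then $N\ge12$,
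$$\begin{aligned}U-\big(F(x')-F(x)\big)&\le\frac{\ell^2-d^2}N+\frac{c\Lambda}{N^2}\ell^2\\&\le\frac{c\Lambda}{N^2}d^2+\frac3{2N}\big(2d(s+s')+(s+s')^2\big)\\&\le\kappa d^2+\frac{(s+s')^2}4 .\end{aligned}$$
Lemma 5 gives $F(x')+s'^2/2\le F(\bar x)$. Hence
$$U\le\tfrac12s^2+F(\bar x)-F(x)+\kappa d^2. \tag{13}$$

**2) Acceptance.** Let $x_\mu$ minimize $F_\mu=F+\frac\mu2\|\cdot-x\|^2$, and put $\rho=\|x_\mu-x\|$. The smooth term in step 2 is convex with a $1$-Lipschitz gradient. The FISTA bound [16, Theorem 4.4] gives
$$F_\mu(\bar x)-F_\mu(x_\mu)\le2\rho^2/J^2=\mu\zeta^2\rho^2/2 .$$
By strong convexity, $\|\bar x-x_\mu\|\le\zeta\rho$, so $\|\bar x-x\|\ge(1-\zeta)\rho$. Here $\zeta<1$ by (12). Substituting into the definition of $F_\mu$ yields
$$F(\bar x)\le F(x_\mu)+\zeta\mu\rho^2. \tag{14}$$

The optimality condition $\mu(x-x_\mu)\in\partial F(x_\mu)$ gives
$$F(x)\ge F(x_\mu)+\mu\rho^2,\qquad x_\mu=\mathcal D\big(T(x_\mu)+\mu(x-x_\mu)\big).$$
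The second relation implies $\|x'-x_\mu\|\le(\zeta+\mu)\rho$, so $d\le(1+\zeta+\mu)\rho$. By (12) and (14),
$$F(\bar x)-F(x)+\kappa d^2\le\big[\kappa(1+\zeta+\mu)^2-(1-\zeta)\mu\big]\rho^2\le0 .$$
By (13), step 6 returns $x'$.

**3) Rate.** Let $R=\|x_0-x^*\|$. The map $\mathcal D\circ T$ is nonexpansive and fixes $x^*$, so $\|x-x^*\|\le R$. Thus
$$F(x_\mu)-F(x^*)\le\mu\langle x-x_\mu,\,x_\mu-x^*\rangle\le\mu(\rho R-\rho^2).$$
Together with $F(x')\le F(\bar x)$ and (14), this gives
$$F(x')-F(x^*)\le\mu\big(\rho R-(1-\zeta)\rho^2\big)\le\frac{\mu R^2}{4(1-\zeta)}.\qquad∎$$

**Proof of the upper bounds in Theorems 1 and 2.**

**a) Deterministic case.** Take
$$J=\lceil K^{3/4}\rceil,\qquad N=K-J-1,\qquad \Lambda=N/2,\qquad \mu=(1+K^{-1/5})\kappa .$$
The algorithm makes $K$ calls and is $(L,0)$-safe by Lemma 6. We have $\mu\sim c/(2K)$ and $\zeta=O(K^{-1/4})$, so (12) holds for large $K$. Lemma 7 gives the rate $(1+o(1))\,c/(8K)$.

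**b) Randomized case.** Take
$$J=N=\lfloor(K-1)/3\rfloor,\qquad \Lambda=\min\{N/2,\ln(1/\delta)\},\qquad \mu=4\kappa .$$
The algorithm makes at most $K$ calls and is $(L,\delta)$-safe by Lemma 6. We have $\zeta\le2/\sqrt{72}<1/4$. Moreover, $\mu\le2/N+72/N^2\le\min\{1/4,1-\tau\}$ for $K\ge K_0(\tau)$. Hence $(1+\zeta+\mu)^2\le9/4\le4(1-\zeta)$, and (12) holds. After increasing $K_0$ if necessary, the rate is at most $4\kappa/3\le13(18+c\,\ell_\delta)/K^2$. ∎

## Appendix C. Proof of Proposition 1

Identify a plane in $\ker H$ with $\mathbb C$, and let $\omega=e^{2\pi i/N}$. A Taylor expansion gives
$$z_N:=1+\frac{\sum_ja_j\omega^{-j}}{\sum_jb_j\omega^{-j}}=1+\frac{2\pi i}{sN}+O(N^{-2}).$$
Since $s>2$, we can fix $N\ge3$ such that $z_N\neq0$ and $|\arg z_N|<\pi/N$.

Take the uniform prior on the points $R\omega^j$, $0\le j<N$. The point $R/z_N$ is strictly closer to $R$ than to any other of these points. On the closed disc of radius $1$ centered at $R/z_N$, the posterior weights of the other points are exponentially small in $R^2$. Hence $\mathcal D(v)-R\to0$ uniformly on this disc as $R\to\infty$.

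For large $R$, the map $v\mapsto\mathcal D(v)/z_N$ therefore sends the disc into itself. By Brouwer's theorem it has a fixed point $v$, and $v\neq0$. Rotational symmetry gives $\mathcal D(\omega^kv)=z_N\omega^kv$. By the definition of $z_N$, the sequences $v_k=\omega^kv$ and $x_k=z_N\omega^kv$ solve (5). They are nonconstant and have period $N$. ∎
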